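\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathcal U}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Inc}{\operatorname{Inc}}

\title[On the necessity of set-covering]{On the necessity of the set-covering property for the solvability of set-inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If a closed convex process $\Theta$ is set-covering, then the inclusion $\Phi(x)\subseteq\Theta(x)$ is solvable for every mapping $\Phi$ with bounded range. The converse is studied here for regular $\Phi$. Solvability for all continuous single-valued $\Phi$ is shown to be equivalent to set-covering up to a finite-dimensional subspace, and solvability for all pairs of them to set-covering itself. Lipschitz mappings suffice for both conclusions if the range space is a Hilbert space, $c_0$, or $\ell_p$ with $1<p<\infty$. They do not suffice if it is $\ell_1$. The exception comes from an existence theorem for set-inclusion points which needs neither set-covering, nor a compact range, nor a small Lipschitz constant.
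\end{abstract}

\maketitle

\section{Introduction and preliminaries}

The classical reasons why a perturbed equation remains solvable are of two kinds. Either the perturbation has a small Lipschitz constant, as in the theorems of Banach, Graves and Milyutin and in the coincidence theory of covering mappings (see \cite{Ar07}), or it is compact, as in the theorems of Brouwer and Schauder. In infinite dimensions, smallness in size is not enough. Kakutani \cite{Ka43} found a continuous self-mapping of the Hilbert ball without fixed points, and Klee \cite{Kl55} did the same for every noncompact convex subset of a normed space. By the theorem of Benyamini and Sternfeld \cite{BS83}, extended in \cite{LS85}, the ball of every infinite-dimensional normed space even has a Lipschitz self-mapping without approximate fixed points.

For multivalued mappings a third reason is available. Following Uderzo \cite{Ud15}, a mapping $\Psi$ between metric spaces is called \emph{set-covering} with constant $\alpha>0$ if, for all $x$ and $r>0$, there is $u$ with $d(u,x)\le r$ such that $\Psi(u)$ contains the closed $\alpha r$-enlargement of $\Psi(x)$. Theorem 3.3 in \cite{Ud15} derives from this property the solvability of $\Phi(x)\subseteq\Psi(x)$, where $\Phi$ has bounded values and is Lipschitz with constant $\beta<\alpha$. In fact only the size of $\Phi$ matters. If the excess $e$ of $\Phi(x)$ over $\Psi(x)$ is positive and $r=e/(\alpha-\beta)$, then the above point $u$ is already a solution, because $\Phi(u)$ lies within $e+\beta r=\alpha r$ of $\Psi(x)$.

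Later work has supplied other sufficient conditions for the solvability of set-valued inclusions (see \cite{Ud19,Ud24}). The opposite question seems not to have been asked. \emph{If an inclusion is solvable for all bounded continuous, or all bounded Lipschitz, left-hand sides, must set-covering be the reason?}

This question is treated here for closed convex processes. For continuous left-hand sides the answer is the same in all Banach spaces: set-covering and Brouwer's theorem together account for every such process. For Lipschitz left-hand sides this remains true when the range space is a Hilbert space, $c_0$, or $\ell_p$ with $1<p<\infty$. In these spaces, therefore, the Benyamini--Sternfeld theorem extends from equations to convex processes. Although that theorem holds in every infinite-dimensional space, its extension does not. There is a process from $c_0$ onto $\ell_1$ for which every bounded Lipschitz mapping yields a solution, while some bounded continuous mapping does not.

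Section \ref{S2} contains the necessity results. Section \ref{S3} contains the existence theorem responsible for the exception, followed by its applications. The tools taken from infinite-dimensional topology and from the nonlinear geometry of Banach spaces are credited where they are used.

In what follows, $X$, $Y$ and $Z$ are real Banach spaces, with closed unit balls $\B_X$, $\B_Y$ and $\B_Z$. Sequence spaces are ordered coordinatewise. Lipschitz continuity of set-valued mappings refers to the Hausdorff distance. A \emph{closed convex process} $\Theta:X\rightrightarrows Y$ is a mapping whose graph is a closed convex cone, so that
\begin{equation}\label{super}
\Theta(x)+\Theta(x')\subseteq\Theta(x+x'),\qquad\forall x,x'\in X.
\end{equation}
As in \cite{Ud15}, all values are assumed to be nonempty. The closed convex cone $\Theta(0)$ is always denoted by $K$. By Robinson's theorem \cite{Ro72}, there is $c>0$ such that
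\begin{equation}\label{rob}
\Theta(x)\cap c\|x\|\B_Y\ne\varnothing,\qquad\forall x\in X.
\end{equation}
In view of \eqref{super}, $\Theta$ is then Lipschitz with constant $c$. By \cite[Proposition 2.6]{Ud15} and homogeneity,
\begin{equation}\label{sc}
\Theta\text{ is set-covering}\iff\B_Y\subseteq\Theta(u)\text{ for some }u\in X.
\end{equation}

A \emph{target} is a mapping $\Phi:X\rightrightarrows Y$, possibly single-valued, all of whose values lie in one ball. The process $\Theta$ is said to \emph{catch} $\Phi$ if the set
\[
\Inc(\Phi,\Theta)=\{x\in X:\ \Phi(x)\subseteq\Theta(x)\}
\]
of set-inclusion points is nonempty. By \eqref{sc}, a set-covering process catches every target.

\begin{remark}\label{cancel}
The following standard cancellation rule will be used. If $M\subseteq Y$ is closed and convex, and each point of $2\B_Y$ is at distance at most $1$ from $M$, then $\B_Y\subseteq M$. Otherwise, separation would give a functional $y^*$ of norm one with $\sup_M y^*<1$, whence $2\le\sup_M y^*+1<2$.
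\end{remark}

The next lemma combines Kakutani's shift with a cut-off governed by the norms of the tails. The resulting mapping violates the inequality $G(w)\le w$, and not only the equation $G(w)=w$, on the whole space.

\begin{lemma}\label{model}
Let $E$ be $c_0$ or $\ell_p$, with $1\le p<\infty$. There is a mapping $G:E\to16\B_E$, Lipschitz with constant $40$, such that
\[
\|(G(w)-w)^+\|\ge1,\qquad\forall w\in E.
\]
\end{lemma}

\begin{proof}
For $w\in E$, put $t_j=\|(w_i)_{i\ge j}\|$ and $\varphi_j=(1-t_j)^+$. Let $a_1=1$ and $a_j=\min\{|w_{j-1}|,1\}$ for $j\ge2$. Define
\[
G(w)_j=8a_j\varphi_j .
\]
Since $t_j$ decreases to $0$, the set $I=\{j:t_j<1\}$ has the form $\{j\ge j_0\}$. It contains the support of $G(w)$, and
\begin{equation}\label{tails}
\|w1_I\|=t_{j_0}<1,\qquad\|a1_I\|\le1+t_{j_0}<2.
\end{equation}
In particular, $\|G(w)\|\le16$.

Let primes denote the same objects for a point $w'$. Then $\|a-a'\|\le\|w-w'\|$ and $|\varphi_j-\varphi_j'|\le\|w-w'\|$. If $\varphi_j\ge\varphi_j'$, write
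\[
a_j\varphi_j-a_j'\varphi_j'=a_j(\varphi_j-\varphi_j')+(a_j-a_j')\varphi_j',
\]
and note that the first term vanishes unless $j\in I$. The case $\varphi_j<\varphi'_j$ is symmetric. Hence, coordinatewise,
\[
\tfrac18|G(w)-G(w')|\le\|w-w'\|\,(a1_I+a'1_{I'})+|a-a'|,
\]
and \eqref{tails} gives the Lipschitz constant $40$.

Let $j_1$ be the first index with $t_{j_1}<1/2$. The sequence $(a_j)_{j\ge j_1}$ has norm at least $1/2$. This is clear if one of its entries equals $1$, and otherwise $j_1\ge2$ and its norm is $t_{j_1-1}$. As $\varphi_j>1/2$ for $j\ge j_1$, it follows that $\|G(w)\|\ge2$. The inequality
\[
0\le G(w)\le(G(w)-w)^++|w|1_I,
\]
together with \eqref{tails}, completes the proof.
\end{proof}

\section{Essentially set-covering processes}\label{S2}

Every linear surjection onto $\R^m$ catches all continuous single-valued targets, by Brouwer's theorem. A necessary condition must therefore disregard finitely many dimensions.

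\begin{definition}\label{ess}
A closed convex process $\Theta:X\rightrightarrows Y$ is called \emph{essentially set-covering} if it is onto and there are $u\in X$ and a finite-dimensional subspace $F\subseteq Y$ such that $\B_Y\subseteq\Theta(u)+F$.
\end{definition}

\begin{example}
A bounded linear surjection is essentially set-covering exactly when $Y$ is finite-dimensional. More generally, let $A_1:X\to\R^m$ and $A_2:X\to Z$ be bounded linear operators, and let $C\subseteq Z$ be a closed convex cone with nonempty interior. The process
\[
\Theta(x)=\{A_1x\}\times(A_2x+C)
\]
describes $m$ equations and one conic inequality. If it is onto, then it is essentially set-covering. For $m\ge1$ it is never set-covering.
\end{example}

Condition (b) below says that the cone $K$ is compactly epi-Lipschitzian. The lemma is close to the description of such convex sets given by Borwein, Lucet and Mordukhovich \cite{BLM00}, and its short proof is included.

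\begin{lemma}\label{equiv}
For a closed convex process $\Theta:X\rightrightarrows Y$ which is onto, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Theta$ is essentially set-covering;
\item[(b)] $K+S$ has nonempty interior for some compact set $S\subseteq Y$;
\item[(c)] $\B_Y\subseteq K+\conv A$ for some finite set $A\subseteq Y$.
\end{enumerate}
If these conditions hold and every pair of points of $Y$ lies in some value of $\Theta$, then $\Theta$ is set-covering.
\end{lemma}

\begin{proof}
Assume (a) and choose $y\in\Theta(-u)$. By \eqref{super}, the ball $y+\B_Y$ lies in $K+F$, which is the union of the closed sets $K+n(\B_Y\cap F)$, $n\in\N$. Baire's theorem gives (b).

Assume (b). After translating and dilating $S$, one has $2\B_Y\subseteq K+S$. Choose a finite set $A$ with $S\subseteq A+\B_Y$. Remark \ref{cancel}, applied to the closed convex set $K+\conv A$, gives (c). In turn, (c) gives (a) with $u=0$ and $F=\operatorname{span}A$.

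For the last assertion, choose $u_a$ with $\{0,a\}\subseteq\Theta(u_a)$ for each $a\in A$, and let $u=\sum_{a\in A}u_a$. By \eqref{super}, $A\subseteq\Theta(u)$. Hence $\B_Y\subseteq K+\conv A\subseteq\Theta(u)$, and \eqref{sc} applies.
\end{proof}

The continuous case rests on a standard fact about $Z$-sets in absolute neighbourhood retracts, due to Toru\'nczyk \cite{To78} (see also \cite[Chapter 1]{BRZ96}). It is needed in the following form.

\smallskip
\noindent(T) \emph{Let $M$ be a closed subset of a Banach space $Y$. Suppose that, for each $n$, every continuous mapping $[0,1]^n\to Y$ is a uniform limit of continuous mappings into $Y\setminus M$. Then there is a continuous $h:Y\to Y\setminus M$ with $\|h(y)-y\|\le1$ for all $y\in Y$.}

\begin{theorem}\label{cont}
Let $\Theta:X\rightrightarrows Y$ be a closed convex process between Banach spaces.
\begin{enumerate}
\item[(i)] $\Theta$ catches every continuous target $g:X\to Y$ if and only if it is essentially set-covering.
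\item[(ii)] $\Theta$ catches every target $\{g_1,g_2\}$, with $g_1,g_2:X\to Y$ continuous, if and only if it is set-covering.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\Theta$ be essentially set-covering and let $g$ be a continuous target. By Lemma \ref{equiv}(c) and a dilation, $g(X)\subseteq K+\conv A$ for some finite set $A$. Choose $x_a$ with $a\in\Theta(x_a)$ for each $a\in A$, and let $C=\conv\{x_a:a\in A\}$. Then $g(X)\subseteq\Theta(C)$. Thus
\[
x\longmapsto\{u\in C:\ g(x)\in\Theta(u)\}
\]
is a self-mapping of the polytope $C$ with closed graph and nonempty convex values. By Kakutani's fixed point theorem it has a fixed point, which belongs to $\Inc(g,\Theta)$.

Conversely, suppose that $\Theta$ is not essentially set-covering. If it is not onto, it misses a constant target. Otherwise, condition (b) of Lemma \ref{equiv} fails. For each continuous $f:[0,1]^n\to Y$ there are then arbitrarily small vectors $v\notin K-f([0,1]^n)$, and $f+v$ takes no value in $K$. So (T) provides a continuous $h:Y\to Y\setminus K$ with $\|h(y)-y\|\le1$.

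Since $\Theta$ is Lipschitz with nonempty closed convex values, it has a continuous selection $\sigma$ by Michael's theorem \cite{Mi56}. Define the continuous target
\[
g(x)=h(\sigma(-x))-\sigma(-x).
\]
If $g(x)\in\Theta(x)$, then $h(\sigma(-x))\in\Theta(x)+\Theta(-x)\subseteq K$, which is impossible.

(ii) A process catching all such pairs is essentially set-covering by (i). It also catches the constant pairs, so the last assertion of Lemma \ref{equiv} applies. The converse follows from \eqref{sc}.
\end{proof}

Neither (T) nor Michael's theorem controls the modulus of continuity of the target. The Lipschitz case requires a different construction, which avoids selections altogether.

\begin{theorem}\label{lip}
Let $X$ be any Banach space, and let $Y$ be a Hilbert space, $c_0$, or $\ell_p$ with $1<p<\infty$. Suppose that a closed convex process $\Theta:X\rightrightarrows Y$ is onto but not essentially set-covering. Then there is a Lipschitz mapping $g:X\to32\B_Y$ such that
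\[
\dist(g(x),\Theta(x))\ge\tfrac23,\qquad\forall x\in X.
\]
Consequently, for these spaces $Y$, both parts of Theorem \ref{cont} remain true with ``Lipschitz'' in place of ``continuous''.
\end{theorem}

\begin{proof}
Let $K^\circ$ be the set of functionals in $Y^*$ which are nonpositive on $K$. Fix a finite-dimensional subspace $F\subseteq Y$ and $\epsilon>0$. By Lemma \ref{equiv}, the closed convex set $K+\epsilon^{-1}(\B_Y\cap F)$ does not contain $\B_Y$. Hence some functional $y^*$ of norm one is bounded above by $1$ on this set. It satisfies
\begin{equation}\label{func}
y^*\in K^\circ,\qquad\|y^*\|=1,\qquad\|y^*|_F\|\le\epsilon.
\end{equation}

Let $E=\ell_2$ if $Y$ is a Hilbert space, and $E=Y$ otherwise. Using \eqref{func} with $\epsilon=2^{-j-3}$, choose inductively $y_j^*\in K^\circ$ and functionals $b_j^*$ of norm one with $\|y_j^*-b_j^*\|\le2^{-j-1}$, as follows.
\begin{itemize}
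\item If $Y$ is $c_0$ or $\ell_p$, let $F$ be spanned by an initial set of coordinates containing the supports of $b_1^*,\dots,b_{j-1}^*$. Delete from $y_j^*$ these coordinates and a tail of norm at most $2^{-j-3}$, and normalize to obtain $b_j^*$. Such a tail exists because $Y^*=\ell_q$ with $q<\infty$. The $b_j^*$ have disjoint finite supports. Let $b_j$ be a unit vector supported in the support of $b_j^*$, with $b_j^*(b_j)=1$.
\item If $Y$ is a Hilbert space, identify it with its dual. Let $F$ be spanned by $y_1^*,\dots,y_{j-1}^*$, and let $b_j=b_j^*$ be the normalized component of $y_j^*$ orthogonal to $F$. The $b_j$ are orthonormal.
\end{itemize}
In both cases $Jw=\sum_jw_jb_j$ is an isometry of $E$ into $Y$. The operator $P_0y=(b_j^*(y))_j$ maps $Y$ into $E$ with norm at most one, and $P_0J$ is the identity. The operator
\[
P:Y\to E,\qquad Py=(y_j^*(y))_j,
\]
satisfies $\|P-P_0\|\le1/2$. Therefore $\|P\|\le3/2$, and $R=J(PJ)^{-1}$ is a right inverse of $P$ with $\|R\|\le2$.

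Now set
\[
s_j(x)=\sup\{y_j^*(y):\ y\in\Theta(x)\}.
\]
Since $y_j^*\in K^\circ$, one has $s_j(0)=0$. Given $x,x'\in X$, use \eqref{rob} to choose $z\in\Theta(x'-x)$ and $z'\in\Theta(x-x')$, both of norm at most $c\|x-x'\|$. By \eqref{super},
\[
s_j(x)+y_j^*(z)\le s_j(x'),\qquad s_j(x')+y_j^*(z')\le s_j(x).
\]
The choice $x'=0$ shows that each $s_j(x)$ is finite. For $s=(s_j)_j$, these inequalities give $|s(x)-s(x')|\le|Pz|+|Pz'|$ coordinatewise. Thus $s$ maps $X$ into $E$ and is Lipschitz with constant $3c$.

With $G$ as in Lemma \ref{model}, define
\[
g=R\circ G\circ s.
\]
This mapping is Lipschitz and bounded by $32$. If $y\in\Theta(x)$, then $Py\le s(x)$, so that $P(g(x)-y)\ge G(s(x))-s(x)$. Hence
\[
\tfrac32\|g(x)-y\|\ge\big\|\big(G(s(x))-s(x)\big)^+\big\|\ge1.
\]
This proves the first assertion. The second follows as in Theorem \ref{cont}, since constant targets are Lipschitz.
\end{proof}

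\begin{example}
The process $\Theta(x)=x+\ell_p^+$ on $\ell_p$, with $1\le p<\infty$, is shown in \cite[Example 2.8]{Ud15} to be covering but not set-covering. Every finite subset of $\ell_p$ lies in one of its values. Nevertheless, by Lemma \ref{model}, the single Lipschitz target $g(x)=-G(-x)$ stays at distance at least $1$ from $\Theta(x)$.
\end{example}

If the number of points of the target may depend on $x$, the geometry of $Y$ plays no role.

\begin{proposition}\label{finite}
Let $Y$ be separable. A closed convex process $\Theta:X\rightrightarrows Y$ catches every Lipschitz target with finite values if and only if it is set-covering.
\end{proposition}

\begin{proof}
Only the necessity needs proof. Suppose that $\Theta$ is not set-covering. Let $(y_j)$ be dense in $\B_Y$, and put $f_j(x)=\dist(y_j,\Theta(x))$. These functions are Lipschitz with constant $c$. For every $x$ there is $j$ with $f_j(x)>1/2$, since otherwise Remark \ref{cancel} would give $\B_Y\subseteq\Theta(2x)$.

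Let $\psi$ equal $1$ on $[0,1/4]$, vanish on $[1/2,\infty)$, and be affine in between. Put $\lambda_1=1$ and $\lambda_j=\psi(\max_{i<j}f_i)$ for $j\ge2$. The target
\[
\Phi(x)=\{\lambda_j(x)y_j:\ j\in\N\}
\]
is Lipschitz with constant $4c$. Its values are finite, because $\lambda_j(x)=0$ for large $j$. For the first $j$ with $f_j(x)>1/4$, one has $y_j\in\Phi(x)\setminus\Theta(x)$.
\end{proof}

\section{Set-inclusion points without set-covering and applications}\label{S3}

\subsection{An existence theorem}

A process which catches all constant compact-valued targets has the following property for some $\alpha>0$.

\begin{definition}
A closed convex process $\Theta:X\rightrightarrows Y$ \emph{covers compact sets} with constant $\alpha>0$ if the convex set
\[
C_S=\{u\in\B_X:\ S\subseteq\Theta(u)\}
\]
is nonempty for every compact $S\subseteq\alpha\B_Y$.
\end{definition}

Indeed, if no constant worked, there would be compact sets $S_n\subseteq\B_Y$ contained in no $\Theta(u)$ with $\|u\|\le n^2$. The compact set $\{0\}\cup\bigcup_nn^{-1}S_n$ would then lie in no value of $\Theta$.

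For reflexive $X$ this property implies set-covering, by the weak compactness of the sets $C_S$. In general it does not, as is shown by $\Theta(x)=\{y:y\le x\}$ on $c_0$. By Lemma \ref{model}, this process misses a Lipschitz target. It will turn out that such a target can never factor through a Hilbert space.

Let $Z$ be a dual space and let $\U$ be an ultrafilter on $\B_X$. For a Lipschitz mapping $f:\B_X\to Z$ and $k\in\N$, define
\[
m_k(f)=\lim_{u_1,\U}\cdots\lim_{u_k,\U}f\Big(\frac{u_1+\dots+u_k}{k}\Big),
\]
where the limits are taken in the weak$^*$ topology. The operation $m_k$ is linear, preserves constants, and satisfies $\|m_k(f)\|\le\sup\|f\|$. The next lemma adapts the concentration arguments of Kalton and Randrianarivony \cite{KR08} for Hamming graphs, in case (i), and of Kalton \cite{Ka07} for interlacing graphs, in case (ii).

\begin{lemma}\label{conc}
Suppose that one of the following holds:
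\begin{enumerate}
\item[(i)] $Z$ is uniformly smooth;
\item[(ii)] $Z=\ell_1=c_0^*$, $X=c_0$, and $\U$ contains the set $\{u\in\B_X:u\ge w\}$ for every $w\in\B_X$.
\end{enumerate}
Then for every $\epsilon>0$ there is $k\in\N$ with the following property. If $f:\B_X\to Z$ is Lipschitz with constant $\lambda>0$ and $C\in\U$ is convex, there is $v\in C$ such that
\[
\|f(v)-m_k(f)\|\le\epsilon\lambda.
\]
\end{lemma}

\begin{proof}
One may assume $\lambda=1$. Let $f_i(u_1,\dots,u_i)$ be the result of taking only the limits in $u_{i+1},\dots,u_k$, and let $d_i=f_i-f_{i-1}$. For $v=(u_1+\dots+u_k)/k$,
\[
f(v)-m_k(f)=d_1+\dots+d_k.
\]
When $u_1,\dots,u_{i-1}$ are fixed, $d_i$ tends weak$^*$ to $0$ as $u_i$ runs along $\U$. A change of $u_i$ alone moves $v$ by at most $2/k$. By the weak$^*$ lower semicontinuity of the norm, it follows that $\|d_i\|\le2/k$. All the points $u_i$ will be chosen in $C$, so that $v\in C$.

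(i) The space $Z$ is reflexive. By uniform smoothness there is $\delta\in(0,1)$ such that
\[
\|z+d\|\le\|z\|+z^*(d)+\tfrac\epsilon8\|d\|
\]
whenever $z\ne0$ and $\|d\|\le\delta\|z\|$, where $z^*$ is the norming functional of $z$. Take $k$ with $2/k\le\delta\epsilon/4$. Choose $u_1,\dots,u_k$ successively, and at step $i$ let $z=d_1+\dots+d_{i-1}$. If $\|z\|<\epsilon/4$, any $u_i\in C$ gives $\|z+d_i\|\le\epsilon/2$. Otherwise, choose $u_i\in C$ with $z^*(d_i)\le\epsilon/(4k)$, which gives $\|z+d_i\|\le\|z\|+\epsilon/(2k)$. After $k$ steps the norm of the sum is at most $\epsilon$.

(ii) If $z\in\ell_1$ is fixed and $d\in\ell_1$ tends to $0$ coordinatewise, then
\begin{equation}\label{additive}
\|z+d\|-\|z\|-\|d\|\longrightarrow0.
\end{equation}
Take $k\ge4/\epsilon$. Points
\[
u_1\le u_1'\le u_2\le u_2'\le\dots\le u_k\le u_k'
\]
of $C$ will be chosen in this order. Write $d_i$ for $d_i(u_1,\dots,u_i)$ and $d_i'$ for $d_i(u_1',\dots,u_i')$. Require that each new term of the sum $d_1-d_1'+d_2-d_2'+\cdots$ increase the norm of the partial sum by at least its own norm minus $\epsilon/(4k)$. By \eqref{additive} and the hypothesis on $\U$, the admissible choices at each step form a member of $\U$, so the selection is possible.

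Let $v'=(u_1'+\dots+u_k')/k$. Since
\[
0\le\sum_{i=1}^k(u_i'-u_i)\le u_k'-u_1,
\]
one has $\|v-v'\|\le2/k$ in $c_0$. Therefore
\[
\sum_{i=1}^k\|d_i\|\le\Big\|\sum_{i=1}^k(d_i-d_i')\Big\|+\frac\epsilon2
=\|f(v)-f(v')\|+\frac\epsilon2\le\epsilon.\qedhere
\]
\end{proof}

A single application of the lemma would give only an approximate solution. Its error cannot be removed by a contraction argument, because the Lipschitz constants are arbitrary. The proof below therefore averages the target on all dyadic scales before any point is chosen.

\begin{theorem}\label{exist}
Let $\Theta:X\rightrightarrows Y$ be a closed convex process which covers compact sets with constant $\alpha$. Let $\Phi=H\circ g$, where $g:X\to Z$ and $H:Z\rightrightarrows Y$ are Lipschitz, with arbitrary constants, and the values of $H$ are nonempty compact subsets of $\rho\B_Y$. Suppose that one of the following holds:
\begin{enumerate}
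\item[(i)] $Z$ is uniformly smooth;
\item[(ii)] $Z=\ell_1$, $X=c_0$, and $\Theta(x)\subseteq\Theta(x')$ whenever $x\le x'$.
\end{enumerate}
Then $\Inc(\Phi,\Theta)\ne\varnothing$, and
\[
\dist(0,\Inc(\Phi,\Theta))\le\frac\rho\alpha.
\]
\end{theorem}

\begin{proof}
For any $r>\rho/\alpha$, one can replace $g$ by $g(r\,\cdot)$ and $H$ by $H/r$. It thus suffices to find a set-inclusion point in $\B_X$ when $\eta=\alpha-\rho$ is positive.

In case (i), the sets $C_S$, with $S\subseteq\alpha\B_Y$ compact, form a filter base, because $C_S\cap C_{S'}=C_{S\cup S'}$. In case (ii), the sets $\{u\in\B_X:u\ge w\}$, with $w\in\B_X$, form a filter base, and each $C_S$ contains one of them. In both cases there is an ultrafilter $\U$ which contains all the sets $C_S$ and to which Lemma \ref{conc} applies. Let $L,l>0$ be Lipschitz constants of $g$ and $H$, and let $k$ be given by that lemma for $\epsilon=\eta/(2Ll)$.

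\smallskip
\emph{Averaging of $g$.} For $f:X\to Z$ Lipschitz with constant $L$ and $n\ge1$, put
\[
(T_nf)(x)=m_k\big(v\mapsto f(x+2^{-n}v)\big).
\]
Then $T_nf$ is Lipschitz with constant $L$, and $\sup\|T_nf-f\|\le2^{-n}L$. Moreover, $T_n$ does not increase uniform distances. Hence, for each $n\ge0$, the limit
\[
g_n=\lim_{N\to\infty}T_{n+1}T_{n+2}\cdots T_Ng
\]
exists uniformly on $X$. Each $g_n$ is Lipschitz with constant $L$, and
\begin{equation}\label{mart}
g_n=T_{n+1}g_{n+1},\qquad\sup\|g_n-g\|\le2^{-n}L.
\end{equation}

\smallskip
\emph{Construction of the point.} Points $x_n\in X$ and $z_n=g_n(x_n)$, and compact sets $D_n$ with $0\in D_n\subseteq2^{-n-1}\eta\B_Y$, are defined by induction. Start with $x_0=0$ and $D_0=\{0\}$. At step $n\ge1$, the set
\[
S_n=H(z_0)+2^nD_{n-1}
\]
is already known, and it is a compact subset of $\alpha\B_Y$. The mapping $f(v)=g_n(x_{n-1}+2^{-n}v)$ is Lipschitz with constant $2^{-n}L$, and $m_k(f)=z_{n-1}$ by \eqref{mart}. Lemma \ref{conc} gives $v_n\in C_{S_n}$ such that, with $x_n=x_{n-1}+2^{-n}v_n$,
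\[
\|z_n-z_{n-1}\|\le2^{-n}L\epsilon.
\]
The Hausdorff distance between $H(z_n)$ and $H(z_{n-1})$ is then at most $2^{-n-1}\eta$. Define
\[
D_n=\{0\}\cup\Big(\big(H(z_n)-H(z_{n-1})\big)\cap2^{-n-1}\eta\B_Y\Big).
\]
Since the values of $H$ are compact, $D_n$ is compact and
\begin{equation}\label{step}
H(z_n)\subseteq H(z_{n-1})+D_n.
\end{equation}

\smallskip
\emph{Verification.} Let $\bar x=\sum_{n\ge1}2^{-n}v_n\in\B_X$. Fix $N$ and $y\in H(z_N)$. By \eqref{step}, one can write $y=y_0+e_1+\dots+e_N$, with $y_0\in H(z_0)$ and $e_n\in D_n$. Set $e_n=0$ for $n=0$ and for $n>N$. Then
\[
w_n=y_0+2^ne_{n-1}\in S_n\subseteq\Theta(v_n),\qquad\forall n\ge1,
\]
and
\[
(\bar x,y)=\sum_{n\ge1}2^{-n}(v_n,w_n).
\]
As the graph of $\Theta$ is closed and convex, $y\in\Theta(\bar x)$. Thus $H(z_N)\subseteq\Theta(\bar x)$ for every $N$. By \eqref{mart}, $z_N\to g(\bar x)$. Since $H$ is Lipschitz and $\Theta(\bar x)$ is closed, it follows that $\Phi(\bar x)\subseteq\Theta(\bar x)$.
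\end{proof}

\begin{remark}
The bound $\rho/\alpha$ is the one that set-covering with constant $\alpha$ would give. The hypothesis on $\Theta$ in case (i) is necessary, since constant targets are allowed. By Lemma \ref{model} or Proposition \ref{finite}, the factorization hypothesis on $\Phi$ cannot be dropped.
\end{remark}

\subsection{Applications to nonlinear inequalities}

The first application shows that the exclusion of $\ell_1$ from Theorem \ref{lip} is unavoidable.

\begin{theorem}\label{ell1}
Let $Q:\ell_1\to c_0$ be a linear surjection of norm one, and define
\[
\Theta:c_0\rightrightarrows\ell_1,\qquad\Theta(x)=\{y\in\ell_1:\ Qy\le x\}.
\]
Then $\Theta$ is a closed convex process with nonempty values. For every $N\in\N$, it catches every target $\{g_1,\dots,g_N\}$ with $g_1,\dots,g_N:c_0\to\ell_1$ Lipschitz. However, $\Theta$ is not essentially set-covering, and it misses some continuous single-valued target.
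\end{theorem}

\begin{proof}
Such an operator $Q$ exists because $c_0$ is separable. The graph of $\Theta$ is a closed convex cone. The values are nonempty since $Q$ is onto, and they increase with $x$. If $S\subseteq\B_{\ell_1}$ is nonempty and compact, then $Q(S)$ is compact in $c_0$. Hence the numbers $u_j=\max_{y\in S}|(Qy)_j|$ define an element $u\in\B_{c_0}$, and $S\subseteq\Theta(u)$. Thus $\Theta$ covers compact sets with constant $1$.

Let $\pi$ be the radial retraction of $\ell_1$ onto a ball centred at $0$ which contains the ranges of $g_1,\dots,g_N$. It is Lipschitz. The space $Z=(\ell_1)^N$, with the sum norm, is isometric to $\ell_1$. Theorem \ref{exist}(ii), applied to
\[
g=(g_1,\dots,g_N),\qquad H(y_1,\dots,y_N)=\{\pi(y_1),\dots,\pi(y_N)\},
\]
shows that the target is caught.

Suppose that $\B_{\ell_1}\subseteq K+\conv A$ for a finite set $A$. Then
\[
\sup_{y\in\B_{\ell_1}}(Qy)_j\le\max_{a\in A}(Qa)_j\longrightarrow0\qquad\text{as }j\to\infty.
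\]
This is impossible, because $Q(\B_{\ell_1})$ is a neighbourhood of $0$ in $c_0$. Lemma \ref{equiv} and Theorem \ref{cont} give the remaining assertions.
\end{proof}

Together, Theorems \ref{lip} and \ref{ell1} settle the question for the separable classical sequence spaces.

\begin{corollary}
Let $Y$ be $c_0$ or $\ell_p$, with $1\le p<\infty$. The following are equivalent:
\begin{enumerate}
\item[(a)] every closed convex process from a Banach space to $Y$ which catches all single-valued Lipschitz targets is essentially set-covering;
\item[(b)] every closed convex process from a Banach space to $Y$ which catches all pairs of single-valued Lipschitz targets is set-covering;
\item[(c)] $Y\ne\ell_1$.
\end{enumerate}
\end{corollary}

Case (i) of Theorem \ref{exist} applies to inequalities on unbounded domains, where the usual compactness is lost.

\begin{example}
Let $\kappa\in L_2(\R)$, and let $g:C_0(\R)\to L_2(\R)$ be Lipschitz with bounded range. Then the Hammerstein inequality
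\[
\Big|\int_\R\kappa(t-s)\,g(x)(s)\,ds\Big|\le x(t),\qquad\forall t\in\R,
\]
has a solution $x\in C_0(\R)$. Indeed, the process $\Theta(x)=\{y\in C_0(\R):y\le x\}$ covers compact sets with constant $1$, since the upper envelope of a compact subset of $C_0(\R)$ belongs to $C_0(\R)$. Convolution with $\kappa$ is a bounded operator from $L_2(\R)$ to $C_0(\R)$. It remains to take $H(z)=\{\pm\,\kappa*\pi(z)\}$, where $\pi$ is the projection of $L_2(\R)$ onto a ball containing the range of $g$. No compactness, monotonicity or smallness is required of $g$.
\end{example}

\begin{remark}
The exception in Theorem \ref{ell1} is specific to multivalued mappings. Let $A:X\to Y$ be a bounded linear operator, with $Y$ infinite-dimensional. By \cite{BS83} there is a bounded Lipschitz mapping $f:Y\to Y$ without fixed points, and $A$ misses the target $f\circ A$. A description of all the range spaces for which Lipschitz targets suffice in Theorem \ref{cont} is not obtained here. In particular, the case of $L_p[0,1]$ with $2<p<\infty$ is left open.
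\end{remark}

\end{document}
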